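\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Counting Hidden Consumer Types:\\ A Capacity Theorem for Revealed Preference\\ with Many Independent Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population can require exponentially many preference types although no small group of its members reveals any disagreement. We study $n=e^{RM+o(M)}$ consumers, each observed a fixed number of times, as the number of goods $M$ grows. Prices and tastes are i.i.d.\ across goods and consumers, demand is heterogeneous and downward sloping, and fourth moments are finite. Joint rationalisability then has a sharp threshold $C$, the value of an entropic optimal transport problem between the price and the quantity of one good. If $R<C$, one utility function rationalises all but a vanishing share of consumers. If $R>C$, any fixed positive share requires exponentially many. For each fixed $k$, there is an interval of rates above $C$ on which every group of $k$ consumers is nevertheless jointly rationalisable, once a vanishing share is removed. For Gaussian linear demand with one observation per consumer, we obtain the exact exponent of the number of types and show that pairwise tests undercount types exponentially at every rate above $C$.
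\end{abstract}

\section{Introduction}

Joint rationalisability can reveal exponentially more heterogeneity than pairwise tests do. Seror (2026) argues that bilateral tests miss much of the variation between consumers. In scanner data on $379$ goods, he finds that two households are compatible with probability $0.99$, but share a block of a GARP-consistent partition with probability $0.37$. As he notes, this joint-rationality gap depends on the partition rule and has a large mechanical component. Indeed, it also appears in his two-good simulation, although with two goods a group is consistent whenever all its pairs are (Rose, 1958; Banerjee and Murphy, 2006). The underlying question is therefore open. Under the best possible partition, how many types does a population need, and how many of them are invisible to small-group tests?

We answer this question for random populations with many goods. There are $M$ goods and $n=e^{RM+o(M)}$ consumers, each observed a fixed number of times. Prices and tastes are i.i.d.\ across goods and consumers. Demand is heterogeneous and downward sloping, and fourth moments are finite. We count the types needed to rationalise a fixed share of the population, so that outliers do not drive the answer.

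The first result is a sharp threshold. Let $(P,Q)$ be the price and quantity of one good, and let $C$ be the least mutual information among joint distributions with the same marginals and no greater mean expenditure. For $R<C$, one type suffices. For $R>C$, every partition needs exponentially many (Theorem~\ref{thm:capacity}). We call $C$ the \emph{capacity}. For Cobb--Douglas consumers with symmetric Dirichlet budget shares, which include the benchmark of Bronars (1987), it is the Shannon information $I(P;Q)$. Above capacity, the joint-rationality gap tends to one under every partition rule.

The second result shows that small groups miss this transition. For every fixed $k$, there is an interval of rates above $C$ on which, after a vanishing share of consumers is removed, \emph{all} groups of $k$ consumers are jointly rationalisable (Theorem~\ref{thm:hidden}). An analyst who runs every such test finds one type in a population that needs exponentially many.

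The third result counts the types. With Gaussian linear demand, one observation per consumer and price--quantity correlation $-r_0$, the number of types above capacity is
\[
\bigl(2\zeta e^{R}-\zeta^2\bigr)^{M/2}\,e^{o(M)},\qquad \zeta=\sqrt{(1-r_0)/(1+r_0)}.
\]
The pairwise count is exponentially smaller at every such rate (Theorem~\ref{thm:exact}).

Our work belongs to the literature that partitions choice data into rationalisable groups (Houtman and Maks, 1985; Gross, 1995; Crawford and Pendakur, 2013; Cosaert, 2019; Cherchye, Saelens and Tuncer, 2024). That literature computes or bounds partitions of a given dataset. The closest asymptotic result we know is by Crawford and Tian (2026), who show that a fixed number of random choices satisfies GARP with probability tending to one exponentially in the number of goods. We let the sample grow, locate the exponential rate at which GARP starts to restrict the bulk of it, and describe what happens beyond that rate.

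Several of our tools come from other fields. The constant $C$ is the LM rate of mismatched decoding with expenditure as the decoding metric (Csisz\'ar and K\"orner, 1981; Hui, 1983; Merhav et al., 1994), and our proof below capacity adapts the associated random-coding argument. Information thresholds and augmenting cycles also arise in the recovery of planted Gaussian matchings (Dai, Cullina and Kiyavash, 2019; Kunisky and Niles-Weed, 2021; Wee et al., 2026). Counting types requires more than the failure of a decoder or a matching: a cycle must be found inside \emph{every} large subpopulation. We do so by encoding a rationalisable group through a short chain of upper contour sets, in the manner of the container method of Kleitman and Winston (1982). We then apply transport inequalities of Marton (1996) and of Bai, Wu and \"Ozg\"ur (2020). The partition attaining the exact exponent follows the idea of superposition coding (Cover, 1972).

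\section{Set-up and Definitions}

Each consumer $i\in\{1,\dots,n\}$ is observed on occasions $s=1,\dots,L$. On occasion $s$ she buys $q_i^s\in\mathbb R_+^M$ at prices $p_i^s\in\mathbb R_{++}^M$. Throughout, $L$ is fixed, $M\to\infty$ and $M^{-1}\log n\to R\in(0,\infty)$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. ``With high probability'' means with probability tending to one. A random set contains \emph{almost all} consumers if its population share tends to one in probability.

\subsection*{Revealed Preference Conditions}

For observations $o,o'$, write $o\,R^0o'$ if $p_o\cdot q_{o'}\le p_o\cdot q_o$, and $o\,P^0o'$ if the inequality is strict. A dataset satisfies GARP if no cycle of $R^0$ contains a step in $P^0$. A group of consumers is \emph{consistent} if its pooled data satisfy GARP. By Afriat (1967), this holds exactly when one monotone, continuous and concave utility function rationalises those data.

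\begin{definition}[Type counts]
For $\varepsilon\in(0,1)$, let $K_\varepsilon$ be the least number of consistent groups that cover at least $(1-\varepsilon)n$ consumers. For $k\ge2$, define $K_\varepsilon^{(k)}$ in the same way, but require only that every subgroup of at most $k$ members of each group be consistent.
\end{definition}

Neither count depends on a partition rule, and $K_\varepsilon^{(k)}\le K_\varepsilon$. Their ratio measures the heterogeneity hidden from tests on $k$ consumers. Lower bounds on $K_\varepsilon$ also apply to the minimal partition of the whole sample.

\subsection*{The Population}

\begin{assumption}[Independent goods]\label{A1}
Prices $p_{ig}^s$ are i.i.d.\ across consumers $i$, goods $g$ and occasions $s$. Tastes $\xi_{ig}$ are i.i.d.\ and independent of prices. Bundles are
\[
q_i^s=m_i^s\,x_i^s,\qquad x_{ig}^s=D(p_{ig}^s,\xi_{ig}),
\]
where $D\ge0$ is measurable and non-increasing in price. The function $D$ and the two distributions do not depend on $M$. The scales $m_i^s>0$ may depend on all the data in any way, provided that with high probability they all lie in $[e^{-M},e^M]$.
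\end{assumption}

With $m\equiv1$, this covers the Frisch demands of additively separable utilities. With $D(p,\xi)=\xi p^{-\sigma}$, it covers CES and Cobb--Douglas consumers, whose incomes determine the scales. Write $(P,Q)$ for a copy of $(p_{ig}^s,x_{ig}^s)$, with marginal laws $\alpha$ and $\omega$. Set
\[
\theta=\E[PQ],\qquad \theta_0=\E[P]\,\E[Q].
\]

\begin{assumption}[Price response and heterogeneity]\label{A2}
$P$ and $Q$ have finite fourth moments, $\theta<\theta_0$, and $\Pr(P<P',\,Q<Q')>0$ for an independent copy $(P',Q')$.
\end{assumption}

The last condition says that a consumer facing a higher price sometimes buys more than one facing a lower price. Since $D$ slopes down, only tastes can cause this.

\section{The Capacity of a Preference Type}

\subsection{Definition and properties}

For a coupling $\gamma$ of $\alpha$ and $\omega$, let $I(\gamma)$ be its mutual information, and call $\E_\gamma[PQ]$ its cost.

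\begin{definition}[Capacity]
Let $C(t)=\inf\{I(\gamma):\E_\gamma[PQ]\le t\}$. The capacity is $C=C(\theta)$.
\end{definition}

\begin{proposition}\label{prop:basic}
Under Assumptions~\ref{A1}--\ref{A2}, $0<C<\infty$, the function $C(\cdot)$ is continuous at $\theta$, and $C(t)>C$ for $t<\theta$. Under any coupling attaining $C$, the conditional mean of price is a strictly decreasing function of quantity, up to a null set.
\end{proposition}

\begin{proof}
The couplings form a weakly compact convex set, on which information and cost are convex and lower semicontinuous. Hence $C(\cdot)$ is convex and finite infima are attained. Only the independent coupling has zero information, and it costs $\theta_0$. So $C(\theta_0)=0<C$.

By Assumption~\ref{A2}, $(P,Q)$ is not countermonotone. Hoeffding's covariance identity then shows that the countermonotone coupling costs less than $\theta$. Starting from that coupling, make price and quantity conditionally independent given a finite-valued function $\widehat P$ of price. The information becomes finite. The cost changes by at most $\|P-\E[P\mid\widehat P]\|_2\|Q\|_2$, which can be made arbitrarily small. Thus $C(\cdot)$ is finite near $\theta$, and hence continuous there. Convexity and $C(\theta_0)<C$ give $C(t)>C$ for $t<\theta$.

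Let $-\lambda<0$ be a subgradient of $C(\cdot)$ at $\theta$. A coupling attaining $C$ minimises $I(\gamma)+\lambda\E_\gamma[PQ]$. Because $pq$ is non-negative and $\alpha\otimes\omega$-integrable, the minimiser has a density $f(p)g(q)e^{-\lambda pq}$ with respect to $\alpha\otimes\omega$, where $f,g>0$ (Nutz, 2021, Theorem~4.2). Given $q$, the law of price is proportional to $f(p)e^{-\lambda pq}\alpha(dp)$. Since $\alpha$ is non-degenerate, its mean strictly decreases in $q$.
\end{proof}

\begin{proposition}[Cobb--Douglas consumers]
Under Assumptions~\ref{A1}--\ref{A2}, if $D(p,\xi)=\xi/p$ and $\xi\sim\mathrm{Gamma}(a,1)$, then $C=I(P;Q)$.
\end{proposition}

\begin{proof}
Given $P=p$, the density of $Q$ is $\phi(q\mid p)=p^aq^{a-1}e^{-pq}/\Gamma(a)$. The moment conditions make $\log P$ and $\log Q$ integrable and the differential entropy $h(Q)$ finite. Gibbs' inequality gives $I(\gamma)\ge h(Q)+\E_\gamma\log\phi(Q\mid P)$, with equality at the true law. The right side depends on $\gamma$ only through $-\E_\gamma[PQ]$. So $I(\gamma)\ge I(P;Q)+\theta-\E_\gamma[PQ]$.
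\end{proof}

Budget shares are then Dirichlet$(a,\dots,a)$. The case $a=1$ is the Bronars benchmark.

\subsection{The threshold}

\begin{theorem}[Capacity]\label{thm:capacity}
Suppose Assumptions~\ref{A1}--\ref{A2} hold, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $R<C$, some consistent group contains almost all consumers. In particular, $K_\varepsilon=1$ with high probability.
\item If $R>C$, there are $c>0$ and a set containing almost all consumers with the following property. With high probability, every group of more than $ne^{-cM}$ of its members violates GARP, even if just one arbitrarily chosen observation per member is used. Moreover, for each $\eta>0$, with high probability
\[
e^{cM}\le K_\varepsilon\le e^{(R-C+\eta)M}.
\]
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendix~\ref{app:proofs}. The intuition for item~(i) is that a bundle is tilted towards goods that were cheap for its buyer. Per unit of scale, it costs about $\theta M$ at her prices and $\theta_0M$ at anyone else's. Another consumer with the same scale can afford it only by a coincidence of probability about $e^{-CM}$. Below capacity, a typical consumer meets no such coincidence, and revealed preference only points from larger scales to smaller ones. The substance of item~(ii) is that, above capacity, no selection of a large group can keep these coincidences from closing into cycles.

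\subsection{The joint-rationality gap}

Following Seror (2026), draw $N\ge1$ observations per consumer and partition the population into groups that are consistent on this subsample. Given the full data, let $\pi_{i,j}$ be the probability that $i$ and $j$ share a block. Let $\rho_{i,j}$ be the probability that their pooled subsample satisfies GARP. The gap is $\bar\rho-\bar\pi$, where bars denote averages over pairs.

\begin{corollary}
Suppose Assumptions~\ref{A1}--\ref{A2} hold and each consumer's own data satisfy GARP. If $R>C$, the gap tends to one in probability, uniformly over partition rules. If $R<C$, it tends to zero in probability under any rule that makes a largest consistent group a block, such as the lexicographic Houtman--Maks rule.
\end{corollary}

\begin{proof}
Two given consumers are consistent with high probability, by the law of large numbers and the scale comparison in Appendix~\ref{app:below}. So $\bar\rho\to1$. Above capacity, Theorem~\ref{thm:capacity}(ii) bounds the number of co-typed pairs by $n^2e^{-cM}+o_p(n^2)$, for all subsamples and partitions at once. Below capacity, the group in Theorem~\ref{thm:capacity}(i) is consistent on every subsample, so the largest block always has $n-o_p(n)$ members.
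\end{proof}

\section{Heterogeneity Hidden from Small Groups}

\begin{theorem}[Hidden heterogeneity]\label{thm:hidden}
Under Assumptions~\ref{A1}--\ref{A2}, for each $k\ge2$ there is $C_k>C$ with the following property. If $R<C_k$, there is a set containing almost all consumers in which every group of at most $k$ members is consistent. Consequently, if $C<R<C_k$, there is $c>0$ such that for each $\varepsilon\in(0,1)$, with high probability,
\[
K_\varepsilon^{(k)}=1\qquad\text{and}\qquad K_\varepsilon\ge e^{cM}.
\]
\end{theorem}

Extending a revealed-preference path to a new consumer costs $C$ units of information per good, and the choice among $n$ consumers supplies $R$. The last consumer added to a cycle must be both entered and left. The next lemma shows that this costs strictly more than $C$. When $R-C$ is small, only a long cycle accumulates enough surplus to pay the difference.

Let $Y=(P^s,Q^s)_{s\le L}$ be a copy of $(p_{ig}^s,x_{ig}^s)_{s\le L}$, one consumer's record for one good.

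\begin{lemma}[Closing a cycle]\label{lem:close}
There is $\Delta>0$ with the following property. If $Y$ is coupled with $P'\sim\alpha$ and $Q'\sim\omega$ so that $\E[P'Q^t]\le\theta$ and $\E[P^sQ']\le\theta$ for some $s,t$, then $I(Y;P',Q')\ge C+2\Delta$.
\end{lemma}

\begin{proof}
Write $W=(P',Q')$. By compactness and lower semicontinuity, it suffices to exclude $I(Y;W)\le C$. That inequality would force equality throughout
\[
I(Y;W)\ge I(Y;P')\ge I(Q^t;P')\ge C,\qquad
I(Y;W)\ge I(P^s;W)\ge I(P^s;Q')\ge C.
\]
By the first chain, $(P',Q^t)$ attains $C$, and $P'$ is independent of $Y$ given $Q^t$. By Proposition~\ref{prop:basic}, $\E[P'\mid Y]$ is therefore a strictly decreasing function of $Q^t$. By the second chain, $W$ is independent of $Y$ given $P^s$, so $\E[P'\mid Y]$ is a function of $P^s$. Hence $Q^t$ is a function of $P^s$.

If $s\ne t$, these two variables are independent, so $Q^t$ is constant. This contradicts $\theta<\theta_0$. If $s=t$, then $Q=\E[Q\mid P]$, which is non-increasing in $P$. This contradicts the last part of Assumption~\ref{A2}.
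\end{proof}

\section{The Number of Types under Linear Demand}

We now take $L=1$ and replace Assumptions~\ref{A1}--\ref{A2} with a Gaussian specification.

\begin{assumption}[Gaussian linear demand]\label{A3}
Fix $r_0\in(0,1)$. The price shocks $a_i$ and taste shocks $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^M$, and
\[
p_i=M\mathbf 1+a_i,\qquad q_i=M\mathbf 1-y_i,\qquad y_i=r_0a_i-\sqrt{1-r_0^2}\;\xi_i .
\]
\end{assumption}

These are the Frisch demands of quadratic utilities with random intercepts. The level $M\mathbf 1$ makes all prices and quantities positive with high probability. Define
\[
b(r)=-\tfrac12\log(1-r^2),\qquad d(r)=\artanh r-\artanh r_0,\qquad \zeta=\sqrt{\frac{1-r_0}{1+r_0}}.
\]
In this section $C=b(r_0)$, the mutual information between a price and its quantity.

\begin{theorem}[Exact exponent]\label{thm:exact}
Suppose Assumption~\ref{A3} holds, and fix $\varepsilon\in(0,1)$.
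\begin{enumerate}
\item $M^{-1}\log K_\varepsilon$ converges in probability to
\[
\kappa(R)=\begin{cases}0,&R\le C,\\[2pt] \tfrac12\log\bigl(2\zeta e^R-\zeta^2\bigr),&R>C.\end{cases}
\]
\item $M^{-1}\log K_\varepsilon^{(2)}\le\kappa_2(R)+o_p(1)$, where
\[
\kappa_2(R)=\inf\Bigl\{d(r):\ r_0\le r<1,\ \ d(r)+\frac{2\,b(r)}{1+r}>R\Bigr\}.
\]
We have $\kappa_2(R)=0$ for $R<2C/(1+r_0)$, and $\kappa_2(R)<\kappa(R)$ for every $R>C$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Sorting consumers into $e^{d(r)M}$ suitable classes raises the within-class correlation between $a$ and $y$ from $r_0$ to $r$. Each class then has capacity $b(r)$. The best partition sorts just enough for the classes to hold the population:
\begin{equation}\label{eq:balance}
d(r)+b(r)=R.
\end{equation}
Since $e^{d(r)+b(r)}=\zeta/(1-r)$, the solution for $R>C$ is $r=1-\zeta e^{-R}$, and then $d(r)=\kappa(R)$. The lower bound says that no other grouping achieves a smaller exponent, whatever utility functions it uses.

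For small $r_0$, the pairwise exponent stays at zero until the population is nearly the square of the joint threshold $e^{CM}$. These populations need not be enormous. With $M=379$ and $r_0=0.15$, $e^{CM}$ is about $75$ and $e^{2CM/(1+r_0)}$ is about $1{,}800$. These figures only illustrate the exponents, since the theorem does not determine subexponential factors.

\paragraph{Scope of the results.}
All three theorems draw prices independently across consumers, as in Seror's simulation. They do not cover his scanner design, where households share monthly prices. The exact exponent is proved only under Assumption~\ref{A3}, and $\kappa_2$ is only an upper bound.

\section{Conclusion}

In the populations studied here, one utility function can account for almost everyone until the sample reaches an information threshold. Beyond it the number of types grows exponentially, and the first part of this growth escapes every test on a bounded number of consumers. Hidden heterogeneity is then a property of the data, whichever partition rule is used. The results also qualify the reading of small type counts: a count of one can arise when no two consumers have the same tastes. The exact exponent for general demand and the behaviour of sequential partition rules below capacity remain open.

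\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Afriat, S. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8.

Bai, Y., X. Wu and A. \"Ozg\"ur (2020). Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249.

Banerjee, S. and J. Murphy (2006). A simplified test for preference rationality of two-commodity choice. \emph{Experimental Economics} 9.

Bronars, S. (1987). The power of nonparametric tests of preference maximization. \emph{Econometrica} 55.

Cherchye, L., D. Saelens and R. Tuncer (2024). From unobserved to observed preference heterogeneity: A revealed preference methodology. \emph{Economica} 91.

Cosaert, S. (2019). What types are there? \emph{Computational Economics} 53.

Cover, T. (1972). Broadcast channels. \emph{IEEE Transactions on Information Theory} 18.

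Crawford, I. and K. Pendakur (2013). How many types are there? \emph{Economic Journal} 123.

Crawford, I. and L. Tian (2026). The empirical content of revealed preference in high dimensions. arXiv:2605.29361.

Csisz\'ar, I. and J. K\"orner (1981). Graph decomposition: A new key to coding theorems. \emph{IEEE Transactions on Information Theory} 27.

Dai, O., D. Cullina and N. Kiyavash (2019). Database alignment with Gaussian features. \emph{AISTATS}.

Dembo, A. and O. Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Gross, J. (1995). Testing data for consistency with revealed preference. \emph{Review of Economics and Statistics} 77.

Houtman, M. and J. Maks (1985). Determining all maximal data subsets consistent with revealed preference. \emph{Kwantitatieve Methoden} 19.

Hui, J. (1983). \emph{Fundamental Issues of Multiple Accessing}. PhD thesis, MIT.

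Kleitman, D. and K. Winston (1982). On the number of graphs without 4-cycles. \emph{Discrete Mathematics} 41.

Kunisky, D. and J. Niles-Weed (2021). Strong recovery of geometric planted matchings. arXiv:2107.05567.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. \emph{Annals of Probability} 24.

Merhav, N., G. Kaplan, A. Lapidoth and S. Shamai (1994). On information rates for mismatched decoders. \emph{IEEE Transactions on Information Theory} 40.

Nutz, M. (2021). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

Rose, H. (1958). Consistency of preference: The two-commodity case. \emph{Review of Economic Studies} 25.

Seror, A. (2026). Measuring hidden consumer heterogeneity with revealed preferences. arXiv:2501.13721, version of June 2026.

Wee, T., K. Yang, Z. Fan and C. Mao (2026). Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026.
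\par}

\appendix
\section{Proofs}\label{app:proofs}

We repeatedly discard consumers by a rule that removes each one with probability $o(1)$. By Markov's inequality, almost all consumers then remain.

\subsection{Typical consumers}

Let $\mu_4=1+\E P^4+\E Q^4$ and $B=\{v\in\mathbb R_+^M:\sum_gv_g^4\le\mu_4M\}$. Call consumer $i$ \emph{$\delta$-typical} if three conditions hold:
\begin{enumerate}
\item the empirical law of her $M$ records is within Prokhorov distance $\delta$ of the law of $Y$;
\item all her vectors $p_i^s$ and $x_i^s$ lie in $B$;
\item $p_i^s\cdot x_i^t/M$ is within $\delta$ of $\theta$ when $s=t$, and within $\delta$ of $\theta_0$ when $s\ne t$.
\end{enumerate}
By the law of large numbers, a given consumer is $\delta$-typical with high probability.

\begin{lemma}\label{lem:sanov}
Fix $\ell$ consumers, a number $z$, and a list of ordered pairs $((u,s),(v,t))$ of their observations. Let $\Lambda$ be the infimum of $\sum_{j=2}^\ell I(Y_j;Y_1,\dots,Y_{j-1})$ over couplings of $\ell$ copies of $Y$ with $\E[P_u^sQ_v^t]\le z$ for each listed pair. For every $\Lambda'<\Lambda$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and large $M$,
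\[
\Pr\bigl(\text{all $\ell$ are $\delta$-typical, and }p_u^s\cdot x_v^t\le(z+\delta_0)M\text{ for each listed pair}\bigr)\le e^{-\Lambda'M}.
\]
\end{lemma}

\begin{proof}
Let $F_{\delta_0}$ be the set of laws of $(Y_1,\dots,Y_\ell)$ whose marginals are within $\delta_0$ of the law of $Y$ and whose listed costs are at most $z+\delta_0$. It is weakly closed, since $pq$ is continuous and non-negative. On the event in question, the joint empirical law lies in $F_{\delta_0}$. By Sanov's theorem, the probability is at most $\exp(-M\inf_{F_{\delta_0}}\mathrm{KL}+o(M))$, where $\mathrm{KL}$ is divergence from the product law. The level sets of $\mathrm{KL}$ are compact, so this infimum tends to $\inf_{F_0}\mathrm{KL}$ as $\delta_0\downarrow0$ (Dembo and Zeitouni, 1998, Theorem~6.2.10 and Lemma~4.1.6). By the chain rule, $\inf_{F_0}\mathrm{KL}=\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}: upper bounds}\label{app:below}

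Let $R<\Lambda'<C$. For two consumers, $z=\theta$ and one listed pair joining them, data processing gives $\Lambda\ge C$. Take $\delta$ small enough for Lemma~\ref{lem:sanov} to apply to each such pair, and with $\theta+\delta<\theta_0-\delta$. Discard $i$ if she is not $\delta$-typical, or if $p_i^s\cdot x_j^t\le(\theta+\delta)M$ for some $s,t$ and some $\delta$-typical $j\ne i$. This has probability at most $o(1)+L^2ne^{-\Lambda'M}=o(1)$.

Any two distinct remaining observations satisfy $p_o\cdot x_{o'}>(\theta+\delta)M\ge p_o\cdot x_o$. So $o\,R^0o'$ implies $m_{o'}<m_o$, and $R^0$ has no cycle through distinct observations. This proves item~(i).

For the upper bound in item~(ii), we may assume $\eta<C$. Split the population into $e^{(R-C+\eta/2)M+o(M)}$ groups of size at most $e^{(C-\eta/2)M}$, and apply the same discarding rule within each. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}

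Consider a cycle of distinct observations that involves $\ell$ consumers, $2\le\ell\le k$, and changes consumer at each step. Up to the names of the consumers, there are finitely many such patterns. List the steps of a pattern in Lemma~\ref{lem:sanov}, with $z=\theta$, and number the consumers in order of first visit.

Each consumer $j\ge2$ is first entered from an earlier one, so $I(Y_j;Y_1,\dots,Y_{j-1})\ge C$. Consumer $\ell$ is also left for an earlier one, so her term is at least $C+2\Delta$ by Lemma~\ref{lem:close}. Hence $\Lambda\ge(\ell-1)C+2\Delta$. Take $\Lambda'=(\ell-1)C+\Delta$, and choose $\eta<(\theta_0-\theta)/2$ that serves as $\delta_0$ for all patterns. Call such a cycle \emph{cheap} if its consumers are $\delta$-typical and each step has $p_o\cdot x_{o'}\le(\theta+\eta)M$. For $\delta\le\eta$, a given consumer lies on a cheap cycle with probability
\begin{equation}\label{eq:cheap}
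O\Bigl(\sum_{\ell=2}^kn^{\ell-1}e^{-((\ell-1)C+\Delta)M}\Bigr).
\end{equation}

Choose $\eta'\in(0,\theta)$ with $(\theta+\eta)(\theta-\eta')^{kL-1}>\theta^{kL}$, and set
\[
C_k=\min\{C+\Delta/(k-1),\ C(\theta-\eta')\}.
\]
By Proposition~\ref{prop:basic}, $C_k>C$. Let $R<C_k$, and take $\delta\le\eta$ so small that
\begin{equation}\label{eq:product}
(\theta+\eta)(\theta-\eta')^{j-1}>(\theta+\delta)^j\qquad\text{for all }j\le kL.
\end{equation}
Discard consumers who are not $\delta$-typical or who lie on a cheap cycle. Also discard $i$ if $p_i^s\cdot x_j^t\le(\theta-\eta')M$ for some $s,t$ and some $\delta$-typical $j\ne i$. After reducing $\delta$ if necessary, each consumer is discarded with probability $o(1)$. This follows from \eqref{eq:cheap} and from Lemma~\ref{lem:sanov} with $z=\theta-\eta'$.

Suppose a group of at most $k$ remaining consumers violates GARP. Then $R^0$ has a cycle of $j$ distinct observations, with $2\le j\le kL$. Multiplying the inequalities $m_{o'}\,p_o\cdot x_{o'}\le m_o\,p_o\cdot x_o$ around the cycle cancels the scales:
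\[
\prod_{(o,o')}\frac{p_o\cdot x_{o'}}{M}\le(\theta+\delta)^j .
\]
Every factor exceeds $\theta-\eta'$, so by \eqref{eq:product} every factor is below $\theta+\eta$. A step within one consumer would have a factor of at least $\theta_0-\delta>\theta+\eta$. The cycle is therefore cheap, a contradiction. The bound on $K_\varepsilon$ comes from Theorem~\ref{thm:capacity}(ii), proved below. \qed

\subsection{Two lemmas for the lower bounds}

Let $(p_i,x_i)_{i\le n}$ be i.i.d.\ with any law $\mu$ on $\mathbb R^M\times\mathbb R^M$. Fix Borel sets $A$, $U_0$ and $T\subseteq A\times U_0$, a measure $\nu$ with $0<\nu(U_0)<\infty$, a number $\tau\in(0,1)$, and a jointly Borel family of sets $H_p\subseteq\mathbb R^M$. A sequence of sample points in $T$, with distinct indices, is \emph{ordered} if $x_j\notin H_{p_i}$ whenever $i$ precedes $j$. A set of sample points in $T$ can be ordered if the relation $x_j\in H_{p_i}$, $i\ne j$, is acyclic on it.

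Put $f=\lceil2\tau^{-1}\log n\rceil$. A \emph{chain} is a list of at most $f$ vectors $p^1,p^2,\ldots\in A$. It defines the sets $U_t=U_{t-1}\setminus H_{p^t}$. Call an index $t\ge0$ \emph{active} if $\nu(U_t)\ge n^{-2}\nu(U_0)$. Let
\[
A_t=\{p\in A:\ \nu(U_t\cap H_p)\le\tau\nu(U_t)\}
\]
if $t$ is active, and $A_t=A$ otherwise. The \emph{container} of the chain is $T\cap\bigcup_t(A_t\times U_t)$. Let $\mu^*$ be the supremum of the $\mu$-measures of all containers.

\begin{lemma}[Containers]\label{lem:container}
With probability at least $1-1/n$, every ordered sequence has length at most $6n\mu^*+4f\log(n+1)$.
\end{lemma}

\begin{proof}
Scan an ordered sequence, starting from the empty chain. If the current chain has length $t$ and the current point has $p_i\notin A_t$, append $p_i$ to the chain. This happens only when $t$ is active, and it multiplies $\nu(U_t)$ by less than $1-\tau$. So at most $f$ vectors are appended. A point that is not appended has $p_i\in A_t$. It also has $x_i\in U_t$, because the sequence is ordered. Hence it lies in the final container.

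There are at most $(n+1)^f$ possible lists of appended indices. Fix one and condition on its data. The number of other sample points in its container is dominated by a $\mathrm{Binomial}(n,\mu^*)$ variable, which exceeds any $u\ge6n\mu^*$ with probability at most $2^{-u}$. Take $u=6n\mu^*+3f\log(n+1)$ and sum over the lists.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\gamma$ be a law on $\mathbb R^2$ with $I(\gamma)<\beta$, and let $c_0>0$. The following holds for all large $M$, uniformly over kernels and events. Pass $Z$ and $Z'$ separately through two Markov kernels. If an event concerning the outputs has probability at least $c_0$ when $(Z,Z')\sim\gamma^{\otimes M}$, then it has probability at least $e^{-\beta M}$ when $Z$ and $Z'$ are independent with the same marginals.
\end{lemma}

\begin{proof}
Take $I(\gamma)<\beta'<\beta$. By the law of large numbers, the likelihood ratio of $\gamma^{\otimes M}$ against the independent law is at most $e^{\beta'M}$ outside a set of $\gamma^{\otimes M}$-probability $c_0/2$. Under independence, the event thus has probability at least $(c_0/2)e^{-\beta'M}$.
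\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}: lower bound}

Let $C<\beta<\beta_1<R$. By Proposition~\ref{prop:basic}, there are $\eta>0$ and a coupling $\gamma$ with $I(\gamma)<\beta$ and cost at most $\theta-4\eta$. For each occasion $s$, we apply Lemma~\ref{lem:container} to $(p_i^s,x_i^s)_{i\le n}$ with $A=U_0=B$, $\nu=\omega^{\otimes M}$, $\tau=e^{-\beta_1M}$ and
\[
H_p=\{x:p\cdot x\le(\theta-2\eta)M\},\qquad T=\{(p,x)\in B\times B:p\cdot x\ge(\theta-\eta)M\}.
\]
Choose $0<c_1<\beta_1-\beta$ so small that $\mu_4^{1/2}(2c_1)^{1/4}\le\eta/4$.

\emph{Step 1: large sets contain many affordable pairs.} Let $A',U\subseteq B$ satisfy $\alpha^{\otimes M}(A')\ge e^{-c_1M}$ and $\nu(U)\ge e^{-c_1M}$. Let $p$ and $x$ follow these two measures conditioned on $A'$ and $U$. We claim that, if $p$ and $x$ are independent,
\begin{equation}\label{eq:dense}
\Pr(x\in H_p)\ge e^{-\beta M}.
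\end{equation}

Marton's (1996) inequality states that a law at divergence $\mathrm{KL}$ from an $M$-fold product law can be coupled with it so that, on average, at most $\sqrt{M\cdot\mathrm{KL}/2}$ coordinates differ. Both conditioned laws have divergence at most $c_1M$. Draw $(Z,Z')\sim\gamma^{\otimes M}$, and use these couplings to generate $p$ from $Z$ and $x$ from $Z'$. Let $G$ be the set of goods at which $p_g\ne Z_g$ or $x_g\ne Z'_g$. Then $\E|G|\le M\sqrt{2c_1}$. By Cauchy--Schwarz and $p,x\in B$,
\[
p\cdot x\le Z\cdot Z'+\sum_{g\in G}p_gx_g\le Z\cdot Z'+\sqrt{\mu_4M|G|}.
\]
The last term has mean at most $\eta M/4$, so it exceeds $\eta M$ with probability at most $1/4$. With high probability, $Z\cdot Z'\le(\theta-3\eta)M$. Thus $x\in H_p$ with probability at least $1/2$, and Lemma~\ref{lem:change} gives \eqref{eq:dense}.

\emph{Step 2: containers are small.} In any chain, let $t^*$ be the last index with $\nu(U_{t^*})\ge e^{-c_1M}$. It exists because $\nu(B)\to1$. Since the $U_t$ are nested, later indices together contribute measure at most $e^{-c_1M}$. Indices $t\le t^*$ are active, because $c_1<R$. So each $p\in A'=\bigcup_{t\le t^*}A_t$ satisfies
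\[
\nu(U_{t^*}\cap H_p)\le\tau<e^{-\beta M}\nu(U_{t^*}).
\]
By Step~1, $\alpha^{\otimes M}(A')<e^{-c_1M}$. Hence $\mu^*\le2e^{-c_1M}$. Since $\beta_1<R$, Lemma~\ref{lem:container} gives $c>0$ such that, with high probability, every ordered sequence on every occasion has length at most $ne^{-3cM}$.

\emph{Step 3: consistent groups split into few ordered sequences.} Take a group of $\eta$-typical consumers and one observation from each, and suppose these observations satisfy GARP. Split them by occasion, and by intervals of $\log m$ of a fixed length $w$ with $e^w(\theta-2\eta)<\theta-\eta$. With high probability there are $O(M)$ classes. Within a class, $x_j\in H_{p_i}$ implies $m_j\,p_i\cdot x_j<m_i\,p_i\cdot x_i$, that is, $i\,P^0j$. By GARP this relation is acyclic, so the class can be ordered. The group therefore has at most $ne^{-2cM}$ members for large $M$. Almost all consumers are $\eta$-typical, so covering $(1-\varepsilon)n$ consumers takes at least $e^{cM}$ groups. \qed

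\subsection{Proof of Theorem~\ref{thm:exact}}

Set $z_i=M\mathbf 1\cdot y_i$. Then
\begin{equation}\label{eq:edge}
p_i\cdot(q_j-q_i)=z_i-z_j+a_i\cdot y_i-a_i\cdot y_j .
\end{equation}
For a small $\delta>0$, divide the real line into \emph{bins} of length $\delta M$. Consumers with $|y_i|^2\le(1+\delta)M$ have $|z_i|\le2M^2$, so their values $z_i$ occupy $O(M/\delta)$ bins.

\subsubsection*{Upper bounds}

Fix $r\in[r_0,1)$ and $\eta>0$. Let $(\mathsf v,\mathsf a,\mathsf y)$ be centred Gaussian with unit variances and
\[
\Cov(\mathsf a,\mathsf y)=r_0,\qquad\Cov(\mathsf v,\mathsf a)=-\Cov(\mathsf v,\mathsf y)=\sigma,\qquad\sigma^2=\frac{r-r_0}{1+r}.
\]
Given $\mathsf v$, the pair $\mathsf X=(\mathsf a,\mathsf y)$ has variances $1-\sigma^2$ and correlation $(r_0+\sigma^2)/(1-\sigma^2)=r$. Comparing determinants gives $I(\mathsf v;\mathsf X)=d(r)$.

\emph{Step 1: sorting.} Draw $\lceil e^{(d(r)+\eta)M}\rceil$ independent standard Gaussian \emph{centres} in $\mathbb R^M$. Consumer $i$ \emph{matches} a centre $v$ if the Gram matrix of $(v,a_i,y_i)$, divided by $M$, is entrywise within $\delta$ of the covariance matrix above.

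If $(v,a_i,y_i)$ had i.i.d.\ coordinates distributed as $(\mathsf v,\mathsf a,\mathsf y)$, then with high probability it would match and have likelihood ratio at most $e^{(d(r)+\eta/2)M}$ against the law with $v$ independent. For all $(a_i,y_i)$ outside a set of vanishing probability, this event has conditional probability at least $1/2$. An independent centre then matches with probability at least $\frac12e^{-(d(r)+\eta/2)M}$. So almost all consumers match some centre. Discard the others, and classify the rest by their bin and their first matching centre. There are $e^{(d(r)+\eta)M+o(M)}$ classes. By \eqref{eq:edge}, within a class,
\begin{equation}\label{eq:need}
i\,R^0j\quad\Longrightarrow\quad a_i\cdot y_j\ge(r_0-2\delta)M.
\end{equation}

\emph{Step 2: joint consistency.} Fix a centre and two consumers $i\neq j$. We bound the probability that both match the centre and that the inequality in \eqref{eq:need} holds. By Cram\'er's theorem, the normalised Gram matrix of the five vectors satisfies a large-deviation upper bound. Its rate at $\Gamma$ is the divergence of $N(0,\Gamma)$ from the true law of one coordinate, and this rate has compact level sets. As $\delta\downarrow0$, the exponent in the bound therefore tends to the infimum of
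\[
I(\mathsf v;\mathsf X)+I(\mathsf v;\mathsf X')+I(\mathsf X;\mathsf X'\mid\mathsf v)=2d(r)+I(\mathsf X;\mathsf X'\mid\mathsf v).
\]
The infimum is over Gaussian laws in which $(\mathsf v,\mathsf X)$ and $(\mathsf v,\mathsf X')$ both have the law above and $\Cov(\mathsf a,\mathsf y')\ge r_0$. Given $\mathsf v$, the correlation of $\mathsf a$ and $\mathsf y'$ is then at least $r$. So $I(\mathsf X;\mathsf X'\mid\mathsf v)\ge b(r)$.

Discard $i$ if this event occurs for some centre and some $j\ne i$. For small $\delta$, this has probability at most
\[
n\,\lceil e^{(d(r)+\eta)M}\rceil\,e^{-(2d(r)+b(r)-\eta)M},
\]
which vanishes if $R+2\eta<d(r)+b(r)$. No two remaining members of a class are related by $R^0$, so each class is consistent. Hence $M^{-1}\log K_\varepsilon\le d(r)+o_p(1)$ whenever $d(r)+b(r)>R$. By \eqref{eq:balance}, the infimum of such $d(r)$ is $\kappa(R)$.

\emph{Step 3: pairwise consistency.} A violation by a pair needs \eqref{eq:need} in both directions, so we now discard $i$ only in that case. This adds the constraint $\Cov(\mathsf a',\mathsf y)\ge r_0$. Given $\mathsf v$, the variables $\mathsf a+\mathsf y$ and $\mathsf a-\mathsf y$ are independent. Let $w_+$ be the conditional correlation of $\mathsf a+\mathsf y$ with $\mathsf a'+\mathsf y'$, and $w_-$ that of $\mathsf a-\mathsf y$ with $\mathsf y'-\mathsf a'$. Adding the two constraints gives $\frac{1+r}2w_++\frac{1-r}2w_-\ge r$. By independence and the convexity of $b$,
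\[
I(\mathsf X;\mathsf X'\mid\mathsf v)\ge b(w_+)+b(w_-)\ge\frac2{1+r}\Bigl[\frac{1+r}2b(w_+)+\frac{1-r}2b(w_-)\Bigr]\ge\frac{2\,b(r)}{1+r}.
\]
Using this in Step~2 proves the bound $\kappa_2(R)$. If $R<2C/(1+r_0)$, then $r=r_0$ is admissible in the definition of $\kappa_2$, so $\kappa_2(R)=0$. If $R>C$, the solution $r>r_0$ of \eqref{eq:balance} is admissible, and by continuity so is a slightly smaller value. Hence $\kappa_2(R)<\kappa(R)$.

\subsubsection*{Lower bound}

Only $R>C$ needs proof. Let $r$ solve \eqref{eq:balance}, and let $\delta$ be small. Constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $r_0$ and $R$. Apply Lemma~\ref{lem:container} to $(a_i,y_i)_{i\le n}$ with
\begin{gather*}
A=\{a:\bigl||a|^2/M-1\bigr|\le\delta\},\qquad U_0=\{y:|y|^2\le(1+\delta)M\},\qquad\tau=e^{-(b(r)+2\delta)M},\\
T=\{(a,y)\in A\times A:|a\cdot y/M-r_0|\le\delta\},\qquad H_a=\{y:a\cdot y\ge(r_0+3\delta)M\}.
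\end{gather*}
Let $\nu$ be Lebesgue measure divided by $(2\pi e)^{M/2}$, so that a ball of radius $u\sqrt M$ has measure at most $u^M$. On $A$, the standard Gaussian law has $\nu$-density at most $e^{\delta M/2}$. On $T$, the law $\mu$ has $\nu\otimes\nu$-density at most $e^{(b(r_0)+O(\delta))M}$. By \eqref{eq:edge}, if $i$ and $j$ lie in $T$ and share a bin, then $y_j\in H_{a_i}$ implies $i\,P^0j$. A consistent group in $T$ thus splits into $O(M/\delta)$ ordered sequences.

\emph{Step 1: reductions.} Fix a chain $a^1,a^2,\dots$. Its sets $U_t$ are convex. Inactive indices contribute at most $e^{\delta M}n^{-2}\le1/n$ to the measure of the container. Call $a\in A$ \emph{exceptional} if it is within distance $2\delta^{1/4}\sqrt M$ of a vector of the chain. Since $b(r)<R$, we have $f\le n$ for small $\delta$ and large $M$. Exceptional vectors therefore have probability at most $ne^{\delta M/2}(2\delta^{1/4})^M\le1/n$.

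Divide the active indices into $O(M)$ intervals, within each of which $\nu(U_t)$ varies by a factor of at most two. Fix one interval. Let $U$ be its smallest set $U_t$, and let $A'$ be the union of its sets $A_t$. We may assume $\nu(A')>0$. Then
\begin{equation}\label{eq:sparse}
\nu(U\cap H_a)\le2\tau\nu(U)\qquad\text{for all }a\in A'.
\end{equation}

\emph{Step 2: $A'$ and $U$ cannot both be large.} We claim that
\begin{equation}\label{eq:volume}
\bigl(\nu(A')\nu(U)\bigr)^{1/M}\le\frac{1+r_0+5\delta}{1+r}.
\end{equation}
By Bai, Wu and \"Ozg\"ur (2020, Theorem~2.1), a random vector $X$ with a density, finite second moment and differential entropy $h(X)$ can be coupled with a standard Gaussian $Z$ so that $\E[X\cdot Z]\ge Me^{h(X)/M}/\sqrt{2\pi e}$. Let $Z,Z'$ be standard Gaussian vectors with i.i.d.\ coordinate pairs of correlation $r$. Use such couplings, separately, to generate $X$ uniform on $A'$ from $Z$ and $X'$ uniform on $U$ from $Z'$. Then
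\[
\lambda:=\E[X\cdot Z]/M\ge\nu(A')^{1/M},\qquad\lambda':=\E[X'\cdot Z']/M\ge\nu(U)^{1/M}.
\]
The residual $V=X-\lambda Z$ has $\E[V\cdot Z]=0$. Because $\E[Z'\mid Z,X]=rZ$, it also has $\E[V\cdot Z']=0$. Moreover $\E|V|^2\le(1+\delta-\lambda^2)M$. The corresponding facts hold for $V'=X'-\lambda'Z'$. Therefore
\[
\frac{\E[X\cdot X']}M=r\lambda\lambda'+\frac{\E[V\cdot V']}M\ge r\lambda\lambda'-\Bigl(1+\delta-\frac{\lambda^2+\lambda'^2}2\Bigr)\ge(1+r)\lambda\lambda'-1-\delta .
\]
If \eqref{eq:volume} failed, this would exceed $r_0+4\delta$. Since $X\cdot X'\le2M$, we would have $\Pr(X'\in H_X)\ge\delta/2$. A Gaussian pair of correlation $r$ has information $b(r)$. So Lemma~\ref{lem:change} would give $\Pr(X'\in H_X)\ge e^{-(b(r)+\delta)M}>2\tau$ for independent $X$ and $X'$, contradicting \eqref{eq:sparse}.

\emph{Step 3: each price vector admits few bundles.} Fix a non-exceptional $a\in A'$, and let $t$ be the first index in the interval with $a\in A_t$. Every $y$ that this interval pairs with $a$ in the container lies in
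\[
S=\{y\in U_t:a\cdot y\ge(r_0-\delta)M\}.
\]
The definition of $A_t$ controls only the smaller set $U_t\cap H_a$. We use convexity to compare the two.

Let $y^*=r_0(1+\sqrt\delta)\,a$, which lies in $U_0$ for small $\delta$. For each vector $a^j$ of the chain,
\[
a^j\cdot a=\tfrac12\bigl(|a^j|^2+|a|^2-|a-a^j|^2\bigr)\le(1-\sqrt\delta)^2M.
\]
So $a^j\cdot y^*<r_0M$, and $y^*\in U_t$. Also $a\cdot y^*\ge r_0(1+\sqrt\delta/2)M$. With $u=8\sqrt\delta/r_0<1$, the contraction $y\mapsto(1-u)y+uy^*$ therefore maps $S$ into $U_t\cap H_a$. Consequently
\begin{equation}\label{eq:section}
\nu(S)\le(1-u)^{-M}\tau\nu(U_t)\le2\tau e^{O(\sqrt\delta)M}\nu(U).
\end{equation}

\emph{Step 4: counting.} Integrate \eqref{eq:section} over the non-exceptional $a\in A'$, and use the density bound on $T$ and \eqref{eq:volume}. The interval contributes at most
\[
\exp\Bigl\{M\Bigl[b(r_0)-b(r)+\log\frac{1+r_0}{1+r}+O(\sqrt\delta)\Bigr]\Bigr\}=e^{(-d(r)+O(\sqrt\delta))M},
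\]
because $b(r)+\log(1+r)=\artanh r$. Summing over the intervals and adding the terms from Step~1 gives $\mu^*\le e^{(-d(r)+O(\sqrt\delta))M}$.

By Lemma~\ref{lem:container} and \eqref{eq:balance}, with high probability every consistent group has at most $e^{(b(r)+O(\sqrt\delta))M}$ members in $T$. Almost all consumers lie in $T$. Hence, with high probability,
\[
M^{-1}\log K_\varepsilon\ge R-b(r)-O(\sqrt\delta)=\kappa(R)-O(\sqrt\delta).
\]
Since $\delta$ is arbitrarily small, the proof is complete. \qed

\end{document}
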